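# A comparison-based Hooke and Jeeves hybrid that exploits partial separability without continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic direct search method for discontinuous optimization in $n$ variables is analyzed. It is obtained from the Hooke and Jeeves–DIRECT hybrid of Price, Robertson, and Reale by replacing DIRECT with a subalgorithm that uses comparisons to rule out points without evaluating them. For any objective, no open set near a cluster point of the method's stage iterates lies below the limiting function value. For a measurable objective and almost every initial point, no set of positive measure does.

The main result is a rate. Suppose the iterates are bounded, and the objective is locally a strictly increasing function of a finite sum of arbitrary real valued elements, each depending on $d$ linear forms. Suppose also that the coefficients of the forms lie in a countable set fixed in advance, such as the algebraic numbers. Then after $N$ function evaluations every cube of lower points near the stage iterate has edge at most $N^{-1/d+o(1)}$. The method is not told $d$ or the forms. No deterministic method has a better exponent. If the coefficients may be any unknown reals, no deterministic method improves on $N^{-1/n}$, even when $d=1$. Only function evaluations are counted.

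**keywords:** direct search, Hooke and Jeeves, discontinuous, partial separability, comparisons, rate of convergence.

## 1 Introduction

We consider the problem

$$\min_x f(x) \tag{1}$$

where $f:R^n\to R\cup\{+\infty\}$ can only be sampled, and need not be continuous anywhere.

Much of the theory of direct search for such problems gives conditions on generalized derivatives [3, 17]; see also the correction in [1]. These conditions do not exclude descent. Price, Robertson, and Reale [13] obtained more by combining the method of Hooke and Jeeves [7] with DIRECT [8]. Their main result [13, Theorem 7] says that no open set of lower points lies close to a cluster point of their grid local minimizers. Audet, Bouchet, and Bourdin [2] later added a covering step to direct search. It yields local minimizers when $f$ is lower semicontinuous, bounded below with bounded level sets, and piecewise continuous in a weak sense. Random methods such as [15] exclude sets of lower points of positive measure, with probability one.

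The guarantees in [2, 13] come from making the sample points dense in a region of fixed size. Any $N$ points miss some cube in that region with edge of order $N^{-1/n}$, so density alone can exclude nothing smaller. The method of [13] also detects partial separability [6], but this affects only the order of polling and has no role in its theorem. We show that partial separability can replace $n$ in the exponent by the dimension of the elements, with no regularity assumption on them.

**Definition 1** *A **pattern** of order $d$ is a finite list $\sigma=(U_1,\dots,U_p)$ of real $d\times n$ matrices. The function $f$ **fits** $\sigma$ on a set $B$ if there are functions $g_i:R^d\to R$ such that*

$$g(x)=\sum_{i=1}^p g_i(U_ix)$$

*satisfies $f(x)\le f(y)\iff g(x)\le g(y)$ for all $x,y\in B$.*

Thus $f$ is a strictly increasing function of $g$ on $B$. Every $f$ fits the pattern consisting of the identity matrix, since one may take $g=\arctan f$. The order can be small even if all variables interact. For example, each residual of the variably dimensioned function [11], which is tested in [13], depends on one linear form with integer coefficients.

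The main difficulty can be seen from the function

$$g_1(a)+g_2(b)+g_3(a+b)+g_4(a+\pi b),\qquad (a,b)\in R^2,$$

which has order one. On a square grid of $M^2$ points the form $a+\pi b$ takes $M^2$ different values. Hence $g_4$ can give the function any values at all on that grid, and no value can be deduced from the others. Rounding $\pi$ does not help, because $g_4$ is discontinuous. We construct well spread grids on which each of any finite list of real forms takes only $M^{1+o(1)}$ values exactly.

Our main result, Theorem 8, retains the guarantee of [13] for a modified method and strengthens it in two ways.

(a) If $f$ is measurable then, for almost every initial point, lower sets of positive measure are excluded as well as open ones.

(b) Suppose the iterates are bounded and $f$ locally fits patterns of order $d$, with entries in a countable set fixed in advance. Then cubes of lower points near the iterate have edge at most $N^{-1/d+o(1)}$. For rational patterns the bound is $O((\log N/N)^{1/d})$.

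Theorem 10 shows that deterministic methods cannot improve the exponent in (b), and cannot dispense with a restriction on the entries.

Earlier work on such structure includes pattern search with known elements [14], and the estimation of additive models under Hölder conditions [5, 16]. Our use of comparisons is based on the inference method of Kane, Lovett, and Moran [9]. Cohen-Addad et al. [4] adapted that method to linear minimization over a finite set. Proposition 3 below is their argument, and Proposition 4 is a variant of their sampling procedures. Konyagin and Łaba [10] used algebraic integers to construct well distributed sets with few projections in algebraic directions. Proposition 5 treats arbitrary real directions. It starts from the familiar fact that sets of polynomial values have few sums of dilates, and it uses a covering argument modelled on the quasi-tilings of Ornstein and Weiss [12].

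Section 2 states the algorithm and Section 3 its subalgorithm. Section 4 contains the convergence theory. Lower bounds and limitations are given in Section 5, and Section 6 concludes.

## 2 The Algorithm

The algorithm works in stages $m=1,2,\dots$, and its budget doubles from one stage to the next. A radius $h>0$ is fixed throughout, and plays the part of $h_{\rm meso}$ in [13]. Points of $x_0+2hZ^n$ are called *centres*. The centre of $x$ is the one obtained by rounding each coordinate, with a fixed rule for ties. If $c$ is the centre of $x$ then

$$x+h[-1,1]^n\subset c+2h[-1,1]^n. \tag{2}$$

The algorithm is listed in Figure 1. Ties for the lowest known point are resolved in favour of the current iterate.

> 1. Choose $x_0$ and $h>0$, and evaluate $f(x_0)$. Set $k=0$, $m=1$, and $\mathcal C=\emptyset$.
> 2. Apply Hooke and Jeeves from $x_k$, using at most $2^m$ evaluations. Let $x_{k+1}$ be the lowest known point and increment $k$.
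> 3. Let $c$ be the centre of $x_k$. If $c\in\mathcal C$, go to step 5.
> 4. Add $c$ to $\mathcal C$. For each model $t$ whose level $j=j(m,t)$ exists, scan the grid $G(c,t,j)$ using at most $T_{t,j}$ evaluations. Let $x_{k+1}$ be the lowest known point, increment $k$, and go to step 2.
> 5. Set $z_m=x_k$ and $\mathcal C=\emptyset$. Increment $m$ and go to step 2.

Figure 1: The main algorithm.

The inner loop (steps 2–4) alternates between Hooke and Jeeves and the scanning subalgorithm. It ends when the iterate's centre has already been scanned in the current stage. Step 5 then records the stage iterate $z_m$. The step sizes in step 2 are immaterial to the analysis. Both parts of the loop use only the ordering of the function values.

### 2.1 Models

Fix a countable set $\mathbb F\subset R$ containing the rationals. The algebraic numbers and the computable numbers are natural choices. A *model* is a pair $(B,\sigma)$, where $\sigma$ is a pattern with entries in $\mathbb F$, and $B$ is either $R^n$ or an open box with rational vertices. All models are listed once and for all as $(B_t,\sigma_t)$, $t=1,2,\dots$.

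For $t\le n$ we take $B_t=R^n$, and let $\sigma_t$ consist of the $\binom nt$ projections onto $t$ of the coordinates. In particular, every $f$ fits model $n$. The algorithm never has to decide which models are correct.

### 2.2 Grids

A *net of level* $j\ge1$ is a set $A\subset[0,1)$ with exactly one point in each interval $[i2^{-j},(i+1)2^{-j})$, $0\le i<2^j$. For a pattern $\sigma_t=(U_1,\dots,U_p)$, put

$$D=\sum_{i=1}^p|U_iA^n|,$$

where $|U_iA^n|$ is the number of values of $U_ix$ for $x\in A^n$.

If $\sigma_t$ is rational, let $A_{t,j}$ be the uniform net $2^{-j}\{0,\dots,2^j-1\}$. Otherwise let $A_{t,j}$ be a net of level $j$ that minimizes the integer $D$. Write $D_{t,j}$ for the resulting value of $D$. With $\mathbf 1=(1,\dots,1)^T$, the grid is

$$G(c,t,j)=B_t\cap\left(c-2h\mathbf 1+4hA_{t,j}^n\right).$$

All cubes below are closed and have edges parallel to the axes. Every cube of edge $8h2^{-j}$ in $B_t\cap(c+2h[-1,1]^n)$ contains a point of this grid.

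The evaluation limit for a scan is

$$T_{t,j}=\min\{2^{jn},\,44qjn\},\qquad q=\lambda D_{t,j},\qquad \lambda=2\lceil\log_2p\rceil+5. \tag{3}$$

The level $j(m,t)$ is the largest $j$ with $T_{t,j}\le2^m/t^2$, if there is one. Only finitely many models have a level in each stage. For fixed $t$, $j(m,t)$ is nondecreasing and tends to infinity with $m$.

## 3 The scanning subalgorithm

Fix a nonempty grid $G=G(c,t,j)$ and write $D=D_{t,j}$. There are at most $D$ pairs $(i,U_ix)$ with $x\in G$. Assign a different coordinate of $R^D$ to each pair. For $x\in G$, let $a(x)\in\{0,1\}^D$ have ones in the $p$ coordinates assigned to $(1,U_1x),\dots,(p,U_px)$, and zeros elsewhere. If $f$ fits $\sigma_t$ on $G$, then $f$ orders $G$ in the same way as $\theta_*^Ta(\cdot)$ for some $\theta_*\in R^D$.

For a nonempty set $Y\subset G$, define

$$\Theta(Y)=\{\theta\in R^D:\ \theta^Ta(y)\le\theta^Ta(y')\text{ whenever }y,y'\in Y\text{ and }f(y)\le f(y')\}.$$

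We say $Y$ *dominates* $x\in G$ if

$$\theta^Ta(x)\ge\min_{y\in Y}\theta^Ta(y)\qquad\text{for all }\theta\in\Theta(Y).$$

The minimum is always attained at a lowest point of $Y$, so domination can be tested by a linear program. The empty set dominates nothing.

Three properties are immediate.

- A set dominates its own members.
- A point dominated by $Y$ is dominated by every superset of $Y$.
- If $f$ fits $\sigma_t$ on $G$, then $\theta_*\in\Theta(Y)$, so no dominated point is lower than $\min_Yf$.

The scan uses a fixed order on $G$ and starts with $Y=\emptyset$. It repeatedly evaluates the first point not dominated by $Y$ and adds that point to $Y$. It halts when all points are dominated, or after $T_{t,j}$ evaluations.

**Definition 2** *An order on $G$ is **valid** if, for every $f$ that fits $\sigma_t$ on $G$, all points are dominated when the scan halts.*

A valid order is fixed in advance for each grid. Its existence is proved next.

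## 4 Convergence Results

We first bound the work in a scan in terms of $D$, and then bound $D$. The main theorem follows from these two estimates.

**Proposition 3** *Every set of $q$ points of $G$ contains a point dominated by the other $q-1$.*

**Proof:** We follow [9, Section 3]. Label the points so that $f(y_1)\le\dots\le f(y_q)$, and put $v_i=a(y_{i+1})-a(y_i)$ for $i<q$.

Let $c_l$ be the number of points $y_i$ for which coordinate $l$ of $a(y_i)$ is one. Then $\sum_lc_l=pq$. Coordinate $l$ of any subset sum of the $v_i$ is an integer in $[-c_l,c_l]$. The number of distinct subset sums is therefore at most

$$\prod_{l=1}^D(2c_l+1)\le(1+2p\lambda)^D<2^{(\lambda-1)D}\le2^{q-1}.$$

The strict inequality holds because, with $r=\lceil\log_2p\rceil$, we have $\lambda\le5\cdot2^r$ and hence $1+2p\lambda\le11\cdot4^r<2^{\lambda-1}$.

Two subset sums must coincide. Thus $\sum\alpha_iv_i=0$ for some $\alpha_i\in\{-1,0,1\}$, not all zero. Let $\alpha_s$ be the last nonzero coefficient. Changing signs if necessary, assume $\alpha_s=-1$. Then

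$$a(y_{s+1})-a(y_1)=\sum_{i<s}(1+\alpha_i)v_i .$$

Every $\theta\in\Theta(\{y_1,\dots,y_s\})$ has a nonnegative inner product with the right hand side. Hence $\{y_1,\dots,y_s\}$ dominates $y_{s+1}$. $\square$

**Proposition 4** *Every grid has a valid order.*

**Proof:** Since $|G|\le2^{jn}$, it suffices to find an order for which $44qjn$ evaluations are always enough. Fix an $f$ that fits the pattern on $G$, and run the scan with no limit, using a uniformly random order.

Call a sequence *fresh* if none of its terms is dominated by the earlier terms. In any subset of $G$, fewer than $q$ points fail to be dominated by the rest of that subset. Otherwise Proposition 3, applied to $q$ such points, gives a contradiction. Choosing terms from last to first shows that a set of $b$ points has at most $q^b$ fresh orderings.

Call a point *live* if it is not yet dominated. Conditional on the scan so far, the next point is uniformly distributed over the live points. This is because permuting the positions of those points does not change the scan so far.

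Divide the scan into blocks of $b=11q$ evaluations. Call a completed block *slow* if more than half of the $\mu$ points live at its start are still live at its end. The points of a block form a fresh sequence drawn from these $\mu$ points. Each sequence giving a slow block has conditional probability at most $(2/\mu)^b$. Therefore, given the past, a block is slow with probability at most

$$\binom\mu bq^b\left(\frac2\mu\right)^b\le\left(\frac{2eq}{b}\right)^b\le2^{-b}.$$

Put $\ell=2jn$, so that $|G|<2^\ell$. If a live point remains after $2\ell$ blocks, at least $\ell$ of them were slow. The probability of this is at most

$$\binom{2\ell}{\ell}2^{-b\ell}\le2^{(2-b)\ell}.$$

The scan depends on $f$ only through the ordering it induces on $G$, including ties. That ordering is determined by the signs of the $|G|^2$ linear forms $\theta\mapsto\theta^T(a(x)-a(y))$ at $\theta_*$. By [9, Lemma 2.1], $H\geq1$ linear forms on $R^D$ have at most $(2eH)^D$ sign vectors. So there are at most $(2e|G|^2)^D\le2^{5D\ell}$ orderings to consider.

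Since $b\ge55D$, we have $2^{5D\ell}2^{(2-b)\ell}<1$. Hence some order finishes within $2\ell b=44qjn$ evaluations for all of them. $\square$

The next result handles irrational forms. No Diophantine condition is needed.

**Proposition 5** *Let $\sigma_t$ have order $d$. Then $D_{t,j}=O(2^{(d+\eta)j})$ as $j\to\infty$, for every $\eta>0$. If $\sigma_t$ is rational, then $D_{t,j}=O(2^{dj})$.*

**Proof:** A rational row vector is a multiple of an integer one, so it takes $O(2^j)$ values on the uniform grid. This proves the second claim.

For the general case, define the *cost* of a finite nonempty set $E\subset R$ to be

$$\gamma(E)=\log_2\max_u|uE^n|,$$

where $u$ ranges over the rows of all the $U_i$. Cost is monotone under inclusion and unchanged by nonzero scaling. Also $\gamma(E+E')\le\gamma(E)+\gamma(E')$, because $u(E+E')^n=uE^n+u(E')^n$. Since $|U_iA^n|\le2^{d\gamma(A)}$, it suffices to find nets of level $j$ with cost at most $(1+o(1))j$.

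*Step 1: digit sets.* The *scale* of a real number $\xi\ne0$ is the integer $s$ with $2^{-s}\le|\xi|<2^{1-s}$. A *digit set* for a finite set $S\subset Z$ is a set of the form

$$\Big\{\sum_{s\in S}b_s\xi_s:\ b_s\in\{0,1,2,3\}\Big\},$$

where each $\xi_s$ is positive and has scale $s$. Let $w(S)$ be the least cost of a digit set for $S$.

The properties of $\gamma$ show that $w$ is monotone, is invariant under integer translations of $S$, and satisfies $w(S\cup S')\le w(S)+w(S')$. Hence $W(J)=w(\{1,\dots,J\})$ is subadditive, and $W(J)/J$ converges to a finite limit $\kappa$.

A digit set for $\{1,\dots,J\}$ satisfies $1<4\xi_1$ and $\xi_s<4\xi_{s+1}$. For any $\xi\in[0,1]$, choosing the digits greedily therefore gives a member $y$ with $0\le\xi-y<2^{1-J}$. Take $J=j+2$ and apply this to the midpoints of the intervals defining a net. The digit set is seen to contain a net of level $j$. It remains to prove that $\kappa\le1$.

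*Step 2: inexpensive sets of scales.* We claim that for every $\eta>0$ and integer $R\ge1$ there is a finite nonempty $S\subset Z$ such that

$$w(S)\le(1+2\eta)|S| \tag{4}$$

and every maximal run of consecutive integers in $S$ has at least $R$ members.

Let $\Lambda_i$ be the additive subgroup of $R$ generated by the monomials of degree at most $i$ in the entries of the pattern, including the monomial $1$. Each $\Lambda_i$ is free abelian, and its rank grows at most polynomially in $i$. We can therefore fix $i$ so that the ranks $r$ of $\Lambda_i$ and $r'$ of $\Lambda_{i+1}$ satisfy $r'\le(1+\eta)r$.

Fix bases of both groups. Let $P(H)$ be the set of elements of $\Lambda_i$ whose coordinates are at most $H$ in absolute value. The members of $uP(H)^n$ lie in $\Lambda_{i+1}$ and have coordinates $O(H)$. Thus, for some constant $C_0$,

$$\gamma(P(H))\le r'\log_2H+C_0\qquad\text{for all }H\ge1. \tag{5}$$

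Next, a finite set of reals whose nonzero differences have only $s$ distinct scales has at most $2^s$ elements. This is clear for $s=0$. For $s>0$, split the set at the midpoint of its convex hull. Neither part has a difference with the same scale as the original diameter, so induction applies to both parts.

Let $\nu$ be a large integer. There are $2^{r\nu}$ elements of $\Lambda_i$ with coordinates in $\{0,\dots,2^\nu-1\}$, and their differences lie in $P(2^\nu)$. Hence the positive elements of $P(2^\nu)$ have at least $r\nu$ distinct scales. Let $S_0$ consist of $r\nu$ of these scales, and put

$$S=S_0-\{0,\dots,R-1\}.$$

This set has the required runs, and $r\nu\le|S|\le r\nu R$.

Doubling a number reduces its scale by one. So every $s\in S$ is the scale of a positive element of $P(2^{\nu+R})$. The resulting digit set lies in $P(3r\nu R\,2^{\nu+R})$. By (5),

$$w(S)\le(1+\eta)r\big(\nu+R+\log_2(3r\nu R)\big)+C_0 .$$

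For large $\nu$ this is at most $(1+2\eta)r\nu$, which proves (4).

*Step 3: covering the scales.* Fix $\epsilon>0$, and choose $C_\epsilon\ge0$ so that $W(J)\le(\kappa+\epsilon)J+C_\epsilon$ for all $J$. Fix $\rho\in(0,1)$, and take $S$ from Step 2.

Select each integer translate of $S$ that meets $\{1,\dots,J\}$ independently, with probability $\rho/|S|$. If $X$ translates are selected, then $\mathbb EX\le(J+O(1))\rho/|S|$ as $J\to\infty$. Each integer in $\{1,\dots,J\}$ lies in exactly $|S|$ translates, so it is left uncovered with probability at most $e^{-\rho}$. The set $S$ has at most $|S|/R$ maximal runs, so the uncovered integers form at most $1+X|S|/R$ runs.

Apply subadditivity to the selected translates and the uncovered runs, and take expectations. This gives

$$W(J)\le(1+2\eta)|S|\,\mathbb EX+(\kappa+\epsilon)e^{-\rho}J+C_\epsilon\left(1+\frac{|S|\,\mathbb EX}{R}\right).$$

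Dividing by $J$ and letting $J\to\infty$ yields

$$\kappa\le(1+2\eta)\rho+(\kappa+\epsilon)e^{-\rho}+C_\epsilon\rho/R .$$

This inequality no longer involves $S$. Let $R\to\infty$, and then let $\epsilon,\eta\to0$, to obtain $\kappa\le\rho/(1-e^{-\rho})$. Letting $\rho\to0$ gives $\kappa\le1$. $\square$

We now return to the main algorithm. Let $N_m$ be the number of evaluations, including repeats, made by the end of stage $m$. Put $\Xi_m=z_m+h[-1,1]^n$.

**Proposition 6** *Suppose stage $m$ ends, and let $c$ be the centre of $z_m$.*

*(a) If $f$ fits $\sigma_t$ on $B_t$ and $j=j(m,t)$ exists, then no point of $G(c,t,j)$ is lower than $z_m$. Consequently no cube of edge $8h2^{-j}$ in $\Xi_m\cap B_t$ consists of points lower than $z_m$.*

*(b) If each stage uses at most $K$ centres, then $N_m\le8K2^m$.*

**Proof:** By step 3, the centre $c$ was scanned in stage $m$. The order was valid, so the scan evaluated a lowest point of the grid. Since $z_m$ is the lowest known point, the first claim in (a) holds. The second follows from (2).

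Step 4 uses at most $2^m\sum_tt^{-2}\le2^{m+1}$ evaluations. In stage $m$ it is executed at most $K$ times, and step 2 at most $K+1$ times. The stage therefore costs at most $4K2^m$. Summing over the stages, and including $f(x_0)$, gives (b). $\square$

The following two notions are taken from [13].

**Definition 7** *A point $z$ is an **essential local minimizer** if the points lower than $z$ in some neighbourhood of $z$ form a null set. It is an **open set essential local minimizer** if they form a set with empty interior.*

When $\{z_m\}$ is infinite, put $f_\infty=\lim f(z_m)$, which may be infinite. For a cluster point $z_*$ of $\{z_m\}$, put

$$L(z_*)=\{x:\ \|x-z_*\|_\infty<h\text{ and }f(x)<f_\infty\}.$$

To state rates, let $m$ be the last stage completed within $N$ evaluations. Define $\Delta(N,\Omega)$ as the supremum of the edge lengths of cubes contained in

$$\{x\in\Xi_m\cap\Omega:\ f(x)<f(z_m)\},$$

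or zero if there are none. Write $\Delta(N)=\Delta(N,R^n)$.

**Theorem 8** *Let $f:R^n\to R\cup\{+\infty\}$ be arbitrary. Either $\{z_m\}$ is finite and $\{x_k\}$ is unbounded, or $\{z_m\}$ is infinite and all of the following hold.*

*(a) For every cluster point $z_*$ of $\{z_m\}$, the set $L(z_*)$ has empty interior.*

*(b) Suppose $f$ is Lebesgue measurable and $x_0$ lies outside a certain null set, which depends only on $f$ and $h$. Then $L(z_*)$ is null for every cluster point $z_*$ of $\{z_m\}$.*

*(c) If $\{x_k\}$ is bounded, then $\Delta(N)=O(N^{-1/n})$.*

*(d) Suppose $\{x_k\}$ is bounded and $\Omega$ is compact. Suppose each point of $\Omega$ has a neighbourhood on which $f$ fits some pattern of order $d$ with entries in $\mathbb F$. Then*

$$\Delta(N,\Omega)=O\big(N^{-1/d+\eta}\big)\qquad\text{for every }\eta>0.$$

*If these patterns are rational, then $\Delta(N,\Omega)=O\big((\log N/N)^{1/d}\big)$.*

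**Proof:** Steps 2 and 4 are finite. If a stage never ends, it uses infinitely many distinct centres, so $\{x_k\}$ is unbounded. Assume from now on that every stage ends.

(a) Let $\Gamma=\bigcup_j2^{-j}hZ^n$, and take $x\in x_0+\Gamma$ with $\|x-z_*\|_\infty<h$. For infinitely many $m$ we have $\|x-z_m\|_\infty<h$. For each such $m$, the centre $c$ of $z_m$ satisfies $\|x-c\|_\infty<2h$.

Model $n$ uses uniform nets, and $j(m,n)\to\infty$. So $x\in G(c,n,j(m,n))$ for all sufficiently large such $m$. Every function fits model $n$, and Proposition 6 gives $f_\infty\le f(z_m)\le f(x)$. Thus

$$L(z_*)\cap(x_0+\Gamma)=\emptyset. \tag{6}$$

Since $\Gamma$ is dense, (a) follows.

(b) Steinhaus' theorem states that the difference set of two measurable sets of positive measure has nonempty interior. It implies that $P+\Gamma$ has null complement whenever $P$ has positive measure. Otherwise the difference set of that complement and $P$ would contain a point of $\Gamma$, which is impossible.

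Consider the countably many sets $P=\{x\in B:f(x)<r\}$ of positive measure, where $B$ is a rational open box and $r$ is rational. The union of the complements of the sets $P+\Gamma$ is null. If $x_0$ is outside this union, then $x_0+\Gamma$ meets every such $P$. If $L(z_*)$ had positive measure, it would contain one of these sets $P$, contrary to (6).

(c) Bounded iterates use finitely many centres, say $K$. If $m$ is the last stage completed within $N$ evaluations, Proposition 6(b) gives $N<N_{m+1}\le16K2^m$. Consequently

$$T_{t,j}\le\frac{N}{16Kt^2}\quad\Longrightarrow\quad j(m,t)\ge j. \tag{7}$$

Since $T_{n,j}\le2^{jn}$, we obtain $2^{-j(m,n)}=O(N^{-1/n})$. Now apply Proposition 6(a) to model $n$.

(d) By compactness, there are finitely many models of order $d$ whose boxes $B_t$ cover $\Omega$, and such that $f$ fits $\sigma_t$ on $B_t$. By the Lebesgue number lemma, every sufficiently small cube in $\Omega$ lies in one of these boxes. Let $j_m$ be the least of the levels $j(m,t)$ of these models. Proposition 6(a) gives

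$$\Delta(N,\Omega)\le8h2^{-j_m}$$

for all large $N$.

For each of these models, (3) and Proposition 5 give $T_{t,j}=O(2^{(d+\eta)j})$ for every $\eta>0$. By (7), $2^{-j_m}=O(N^{-1/(d+\eta)})$ for every $\eta>0$, which proves the first bound. For rational patterns $T_{t,j}=O(j2^{dj})$, and (7) gives the second. $\square$

If $f$ is lower semicontinuous at $z_*$, or if $\{z_m\}$ is eventually constant, then $f(z_*)\le f_\infty$. In that case (a) makes $z_*$ an open set essential local minimizer, which is the conclusion of [13, Theorem 7]. Under the hypotheses of (b), $z_*$ is an essential local minimizer.

Suppose in addition that each point where $f$ is finite lies in a set $X$ such that $f|_X$ is continuous and $X$ is contained in the closure of its interior. This is the piecewise continuity used in [2]. Then any point of $L(z_*)$ would give $L(z_*)$ an interior point. So $L(z_*)$ is empty, and $z_*$ is a local minimizer.

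Some condition such as $f(z_*)\le f_\infty$ is needed, although none is stated in [13, Theorem 7]. The function with $f(0)=1$ and $f(x)=\|x\|$ elsewhere has bounded level sets, but it has no open set essential local minimizer.

The constants in Theorem 8(d) depend on the patterns and their positions in the list. For partial separability in the original variables they can be made explicit.

**Corollary 9** *Let $f$ be a strictly increasing function of a finite sum of real valued elements, each depending on at most $d\le n$ of the variables. Put $p=\binom nd$. Suppose each stage uses at most $K$ centres, and let $0<\delta\le4h$. Then $\Delta(N)\le\delta$ whenever*

$$N\ge CKnd^2p\log(2p)\left(\frac{16h}{\delta}\right)^d\log\frac{16h}{\delta},$$

*where $C$ is an absolute constant.*

**Proof:** The function fits model $d$, for which $D_{d,j}=p2^{dj}$. Take the least $j\geq1$ with $8h2^{-j}\le\delta$, so that $2^j<16h/\delta$. Take the least $m$ with $2^m\ge d^2T_{d,j}$. By Proposition 6, $N_m\le16Kd^2T_{d,j}$, and $\Delta(N)\le\delta$ for all $N\ge N_m$. Substituting (3) gives the result. $\square$

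For fixed $d$ and $K$ this bound is polynomial in $n$. One may take $K=1$ if the level set $\{x:f(x)\le f(x_0)\}$ lies in the region $\|x-x_0\|_\infty<h$.

## 5 Lower Bounds and Discussion

Consider any deterministic method that evaluates $f$ at $y_1=x_0,y_2,\dots$, and allow it to use the function values themselves. We say $f$ *defeats the method at order* $d$ if the following holds for every $N\geq1$. There is a cube of edge at least $hN^{-1/d}/18$ whose points are all lower than each of $y_1,\dots,y_N$, and which lies in $z+h[-1,1]^n$ for every $z$ with $f(z)\le f(x_0)$.

In this case the level set of $x_0$ is bounded. Moreover $\Delta(N)\ge hN^{-1/d}/18$ for any choice of iterates among the evaluated points in that level set.

**Theorem 10** *Fix a deterministic method, an initial point $x_0$, and $h>0$.*

*(a) For each $d\le n$, the method is defeated at order $d$ by a $C^\infty$ function that is a sum of elements, each depending on at most $d$ variables.*

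*(b) For almost every $(u_0,\dots,u_n)\in(R^n)^{n+1}$, the method is defeated at order $n$ by a Borel function that fits the pattern of order one formed by $u_0^T,\dots,u_n^T$ and the coordinate forms.*

**Proof:** Assume $x_0=0$ and put $Q=[-h/4,h/4]^n$. Choose a smooth function $\psi\ge0$ that vanishes on $[-h/4,h/4]$ and is at least $n+3$ outside $(-h/2,h/2)$. Let $F(x)=\sum_i\psi((x)_i)$, where $(x)_i$ is the $i^{th}$ coordinate of $x$.

Both functions constructed below satisfy $f(0)\le1$ and $f\ge F-(n+1)$. Their level sets through $0$ therefore lie in $(-h/2,h/2)^n$. So it suffices to find the required cubes in $Q$.

(a) Let $P$ be the projection onto the first $d$ coordinates, and put $\epsilon_0=1$. When $y_l$ is requested, choose $\epsilon_l\in(0,\epsilon_{l-1}/3]$ and a smooth function $\beta_l:R^d\to[0,\epsilon_l]$ as follows.

If $Py_l$ has occurred before, take $\beta_l=0$. Otherwise take $\beta_l(Py_l)=\epsilon_l$, with support in a cube of edge $2^{-l}h/8$ and avoiding all earlier $Py_i$. By reducing $\epsilon_l$, make all derivatives of $\beta_l$ of order at most $l$ no larger than $2^{-l}$ in absolute value.

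Return the value $F(y_l)+\sum_{i\le l}\beta_i(Py_l)$. The function

$$f(x)=F(x)+\sum_{l\geq1}\beta_l(Px)$$

is smooth and agrees with all the returned values. Also $f(y_l)\ge\epsilon_N$ for $l\le N$.

Divide $PQ$ into $M^d$ equal cubes, where $M=\lceil8N^{1/d}\rceil\le9N^{1/d}$. The support of $\beta_l$ meets at most

$$(2+2^{-l}M/4)^d\le4^d+2^{-l-1}M^d$$

of them. The first $N$ supports together meet fewer than $4^dN+M^d/2\le M^d$ cubes, so some cube misses them all. Extend it to an $n$ dimensional cube in $Q$, of edge $h/(2M)\ge hN^{-1/d}/18$. On this cube $f\le\sum_{l>N}\epsilon_l\le\epsilon_N/2$, as required.

(b) Answer each request $y$ with $F(y)+1/l(y)$, where $l(y)$ is the first index at which $y$ was requested. This determines the countable set $Y$ of all requested points, independently of the $u_i$.

For almost every choice of the $u_i$, they span $R^n$ and each $u_i^T$ is injective on $Y$. We claim that, again for almost every choice,

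$$u_i^Tx\in u_i^TY\ \text{ for all }i=0,\dots,n\quad\Longrightarrow\quad x\in Y. \tag{8}$$

Suppose $u_i^Tx=u_i^Ty^{(i)}$ with $y^{(i)}\in Y$. If the $y^{(i)}$ are all equal, then $x$ is their common value. Otherwise the square matrix with rows $(u_i^T,\,u_i^Ty^{(i)})$ is singular, and its determinant is a nonzero polynomial in the $u_i$.

To see that the polynomial is nonzero, suppose after relabelling that $y^{(0)}\ne y^{(1)}$. Take $u_0=u_1=y^{(0)}-y^{(1)}$, and extend $u_1$ to a basis $u_1,\dots,u_n$. Subtracting the second row from the first shows that the matrix is then nonsingular. There are only countably many tuples $(y^{(0)},\dots,y^{(n)})$, so the claim follows.

Set $g_i(u_i^Ty)=1/((n+1)l(y))$ for $y\in Y$, and set $g_i=-1$ elsewhere. The Borel function

$$f(x)=F(x)+\sum_{i=0}^ng_i(u_i^Tx)$$

agrees with all the answers. By (8), $f\le n/(n+1)-1<0$ on $Q\setminus Y$. The first $N$ requested points have values at least $1/N$, and every other point of $Q$ has a value below $1/N$.

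Divide $Q$ into $M^n$ equal cubes, where $M=\lfloor N^{1/n}\rfloor+1\le2N^{1/n}$. The interior of one of them misses $y_1,\dots,y_N$. That interior contains a cube of edge $h/(4M)\ge hN^{-1/n}/8$. $\square$

Part (a) shows that the exponents in Theorem 8(c) and (d) are optimal for deterministic methods, even on smooth functions with known structure. Part (b) shows that the countable family of patterns cannot be replaced by the family of all real patterns.

Sets with few images, such as those in Proposition 5, are unavoidable even when the pattern is known. Suppose a method has received the value zero on a set $Y$ of $N$ points. The function

$$-\big|\{i:\ U_ix\notin U_iY\}\big|$$

fits the pattern and agrees with these values. It is negative except on a set that has at most $N$ images under each $U_i$. For small cubes of lower points to be excluded, that set must be well spread.

The results have several limitations. They concern the modified method, and no rate is claimed for the method of [13]. Only function evaluations are counted. The nets and valid orders come from existence arguments, and a scan may solve a linear program for each of its grid points. No efficient implementation or numerical results are offered. We do not know whether the logarithm for rational patterns can be removed, or whether randomization can overcome Theorem 10(b).

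## 6 Conclusion

The convergence theorem of Price, Robertson, and Reale has been strengthened for a deterministic variant of their method that uses only comparisons. For measurable functions and almost every initial point, the variant excludes sets of positive measure below the limiting value near each cluster point of the stage iterates.

Suppose the iterates are bounded and the objective locally fits patterns of order $d$ from a countable family fixed in advance. Then cubes of lower points shrink at the rate $N^{-1/d+o(1)}$, with no continuity assumption. The exponent is optimal among deterministic methods, and some restriction on the family is necessary for such methods.
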